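# Sharp Worst-Case Box Counts for Verified Nonsmooth Optimization with Subquadratic Cost per Box

Claude

*Autonomous unpublished manuscript*

**Keywords:** slope tuple, interval analysis, nonsmooth global optimization, cluster effect, lower bound

**MSC 2020:** 65G20, 90C26, 68Q17

## Abstract

We determine how many boxes are needed in the worst case to minimize a nonsmooth function of $n\ge2$ variables with verified accuracy $\varepsilon$. The function is given by an expression of length $L$ that may contain $C^2$ elementary functions, abs, max and continuous if-then-else branches. Arithmetic is exact.

Suppose that the function grows at least like the $p$-th power of the distance from its minimizer, $p>1$. Then a first-order slope arithmetic with a modified branch rule needs $O(\varepsilon^{-(n-1)(1-1/p)})$ boxes at cost $O(L)$ each. For integers $p\ge2$, this order is optimal among all algebraic procedures that treat each axis-parallel box separately with $o(L^2)$ operations, whether they compute lower bounds or exclude local minimizers. It is also optimal among lower-bound procedures of polynomial cost, unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

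For piecewise polynomial expressions under almost every linear perturbation, the optimal order for subquadratic lower-bound procedures is $\varepsilon^{-(n-2)/2}$, or $\log(1/\varepsilon)$ if $n=2$. This order is also attained at linear cost.

## 1 Introduction

Slope arithmetic computes enclosures of the range of a function by passing a tuple of intervals through its expression. It was introduced by Krawczyk and Neumaier [12] and developed by Rump [18] and Ratz [17]. Schnurr [19] constructed second-order slope tuples for expressions containing abs, max and branches. The main application is verified global optimization by branch and bound.

There, the quality of the enclosures determines how many boxes accumulate near a minimizer. This is the cluster effect studied by Du and Kearfott [7], Neumaier [16], and Wechsung, Schaber and Barton [22]. Under quadratic growth, linearly convergent enclosures lead to about $\varepsilon^{-n/2}$ boxes, and quadratically convergent ones to $O(\log(1/\varepsilon))$. Linear convergence can suffice if the function grows linearly [11].

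For smooth functions, slope forms converge quadratically, and higher orders are available [15, 23]. The limitations proved by Hertling [10] and Kreinovich [13] concern going beyond quadratic convergence. For abs and max, the piecewise linearization of Griewank [9] has a quadratic error, but it may have exponentially many pieces. The tuples of [19] are cheap, but in the nonsmooth examples given there they do not always improve on first-order tuples. This raises the question of what a cheap method can achieve for nonsmooth functions.

We answer this question as follows.

1. A first-order slope arithmetic saves one dimension. Under growth of order $p>1$, the exponent $n(1-1/p)$ of linearly convergent methods drops to $(n-1)(1-1/p)$ (Theorem 3.5).
2. In the worst case, no algebraic procedure with $o(L^2)$ operations per box does better (Corollary 4.4). This includes slope tuples of every fixed order. For lower-bound procedures of polynomial cost, the same holds unless $\mathrm{coNP}\subseteq\exists\mathbb R$.
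3. For piecewise polynomial expressions and almost every linear perturbation, an enclosure using a single cut of the box attains the exponent $(n-2)/2$. This is optimal among subquadratic lower-bound procedures (Theorem 5.5).

The lower bounds concern a given expression, axis-parallel boxes, and tests that justify each box on its own. They do not apply to methods that first simplify the expression at unlimited cost.

Section 2 fixes the model. Section 3 treats the slope arithmetic, and Section 4 proves the lower bounds. Section 5 deals with quadratic convergence and linear perturbations.

We fix $n\ge2$ and $Q=[-1,1]^n$, assume exact real arithmetic, and let $0<\varepsilon\le1/2$. We write $f^*=\min_Qf$. The maximum norm is $\|\cdot\|$, and $\operatorname{wid}[x]$ is the length of the longest edge of a box $[x]$. For an interval vector $D$ we put $|D|=\max_{d\in D}\|d\|_1$. The letter $C$ denotes positive constants that may depend on $n$ and on the expression, but not on the box or on $\varepsilon$.

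## 2 Function expressions and tests

**Definition 2.1** An *expression* of length $L$ for $f$ is a list of $L$ functions $Q\to\mathbb R$ whose last entry is $f$. Each entry is a constant or a variable, or arises from earlier entries by $+,-,\cdot,/$, by an elementary function $\varphi$, or by a *selection*
$$w=\operatorname{ite}(q,u,v)=\begin{cases}u&\text{where }q<0,\\ v&\text{elsewhere.}\end{cases}$$
We require that denominators have no zero in $Q$, that $\varphi$ is $C^2$ near the range of its argument, and, as in [19], that every selection is continuous. The expression is *piecewise polynomial* if it contains neither divisions nor elementary functions.

The operations abs, max and min are selections.

**Lemma 2.2** Let $w$ be a selection of $u$ and $v$. If $u-v$ has no zero in a convex set $S\subseteq Q$, then $w=u$ on $S$ or $w=v$ on $S$.

*Proof:* The sets $\{w=u\}$ and $\{w=v\}$ are closed and partition $S$. □

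Hence, if $w(x)=u(x)$ and $w(x')=v(x')$, then $u=v$ somewhere on the segment from $x$ to $x'$. By induction, all entries are Lipschitz continuous.

A *pattern* $\sigma$ chooses one branch of every selection. Replacing the selections by these branches turns each entry $u$ into a function $u_\sigma$. For the analysis, we modify the elementary functions and reciprocals away from the ranges of their arguments so that they are $C^2$ on $\mathbb R$. Then $u_\sigma\in C^2(\mathbb R^n)$. If $\sigma$ is the pattern used in evaluating the expression at $x$, then $u_\sigma(x)=u(x)$.

The *switching functions* are the functions $z=u_\sigma-v_\sigma$, where $u,v$ are the branches of a selection. They form a finite set $\mathcal Z$.

**Definition 2.3** A *value test* receives an expression for $f$, a box $[x]\subseteq Q$ and a number $\lambda$. It may accept only if $f\ge\lambda$ on $[x]$. An *exclusion test* receives an expression and a box. It may accept only if the box contains no local minimizer of $f$ on $Q$.

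An *$\varepsilon$-cover* is a finite family of boxes covering $Q$, each accepted by one of the given tests. Here value tests are called with $\lambda=f^*-\varepsilon$.

Every method for computing lower bounds gives a value test. Monotonicity, concavity and interval Newton tests that rule out local minimizers are exclusion tests.

**Definition 2.4** Fix the instructions of a piecewise polynomial expression of length $L$, and regard its constants, the endpoints of the box and $\lambda$ as variables. A test has *cost at most* $T=T(L)$ if, for every such list of instructions, the accepted inputs form a union of at most $2^T$ sets of the following kind: a projection of the solution set of at most $T$ polynomial equations and inequalities of degree at most 2 in at most $T$ variables. The test is *subquadratic* if $T(L)=o(L^2)$.

**Remark 2.5** An algorithm performing at most $T\ge L$ arithmetic operations, square roots and comparisons has cost $O(T)$. One takes a system for each computation path and a variable for each intermediate result. The algorithm may also guess real numbers.

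Every tuple arithmetic of fixed size with semialgebraic rules has cost $O(L)$, even with a bounded number of forward and backward sweeps. This includes the tuples of [19], Taylor models of fixed order and McCormick relaxations. It also includes linear programming relaxations with $O(L)$ nonzero coefficients computed in this way, because a dual solution can be guessed.

For the upper bounds, we use the Moore–Skelboe method [21].

**Algorithm 2.6** For every cube $[x]$, let a lower bound $\lambda([x])$ of $f$ on $[x]$ and a trial point $\hat x\in[x]$ be given. Put $e([x])=f(\hat x)-\lambda([x])$. Start with the list $\{Q\}$ and repeat:

1. Choose a cube $[x]$ in the list with least $\lambda([x])$.
2. If $e([x])\le\varepsilon$, return the interval $[\lambda([x]),f(\hat x)]$.
3. Otherwise, replace $[x]$ by its $2^n$ subcubes of half the size.

The list always covers $Q$, so the chosen cube satisfies $\lambda([x])\le f^*$. Thus the returned interval contains $f^*$, and the final list is an $\varepsilon$-cover. Every cube that is split satisfies
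$$e([x])>\varepsilon,\qquad f(\hat x)-f^*\le e([x]).\tag{1}$$
The number of processed cubes is $1+2^n$ times the number of split cubes, so it suffices to count the latter. If an interval operation is undefined on a cube, we set $\lambda=-\infty$.

## 3 A slope arithmetic that saves one dimension

Let $[x]\subseteq Q$ be a cube with midpoint $x_0$ and radius $r$. For each entry $u$ we compute $u(x_0)$ and an interval vector $\delta U$ with
$$u(x)-u(x_0)\in\delta U^T(x-x_0),\qquad x\in[x].\tag{2}$$
We put $U_x=u(x_0)+\delta U^T([x]-x_0)$.

**Definition 3.1** Constants have the slope $0$, and $x_i$ has the $i$-th unit vector as its slope. For $w=u\pm v$, $uv$, $u/v$ and $\varphi(u)$, we use the standard rules [12, 17, 18] and let $\delta W$ be
$$\delta U\pm\delta V,\qquad v(x_0)\delta U+U_x\delta V,\qquad(\delta U-w(x_0)\delta V)/V_x,\qquad\varphi'(U_x)\delta U,$$
respectively. The enclosure $\varphi'(U_x)$ is assumed to have width $O(\operatorname{wid}U_x)$.

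For a selection $w$, name the branches so that $u$ is taken at $x_0$. Put $D=\delta U-\delta V$ and
$$\delta W=\begin{cases}\delta U&\text{if }|u(x_0)-v(x_0)|>r|D|,\\ \delta V+[0,1]\cdot D&\text{otherwise.}\end{cases}\tag{3}$$
Finally, we set $\lambda([x])=f(x_0)-r|\delta F|$ and $\hat x=x_0$.

This takes $O(L)$ operations.

**Remark 3.2** The second line of (3) comes from [19, Theorem 3.16]. There, the case is chosen by means of an enclosure of the guard $q$. For $\operatorname{ite}(x_1-x_1,\,x_1+\dots+x_n,\,0)$, that choice gives slope intervals of width 1 on every cube. Rule (3) uses the guard only at $x_0$. In this example, it gives the exact slope on every cube that misses the hyperplane $\sum x_i=0$.

We call a function $z$ *near* to the cube if
$$|z(x_0)|\le2r\|\nabla z(x_0)\|_1 .$$
Let $\sigma$ be the pattern used at $x_0$. Let $g$ be the largest value of $\|\nabla z(x_0)\|_1$ among the near switching functions of this pattern, with $g=0$ if there are none. For each entry put $\Delta_u=|\delta U-\nabla u_\sigma(x_0)|$.

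**Lemma 3.3** The rules preserve (2). There is $r_0>0$ such that for $r\le r_0$ all rules are defined and all entries satisfy $\Delta_u\le C(r+g)$.

*Proof:* We only need to check (2) for selections. In the first case of (3), $u-v$ has no zero in $[x]$, so $w=u$ by Lemma 2.2. In the second case we have $\delta U\subseteq\delta W$, which settles the points with $w(x)=u(x)$. If $w(x)=v(x)$, then $u(\xi)=v(\xi)$ for some $\xi=x_0+\tau(x-x_0)$, $\tau\in[0,1]$. Therefore,
$$w(x)-w(x_0)=\big(v(x)-v(x_0)\big)+\big(u(\xi)-u(x_0)\big)-\big(v(\xi)-v(x_0)\big)\in(\delta V+\tau D)^T(x-x_0).$$

We prove the estimate by induction along the expression. Since $g\le C$, the slopes already computed are bounded, and $U_x,V_x$ have width $O(r)$. So a smooth operation is defined for small $r$, and comparison with the chain rule gives $\Delta_w\le C(\Delta_u+\Delta_v+r)$.

In the first case of (3), $\Delta_w=\Delta_u$. In the second case, let $z=u_\sigma-v_\sigma$ and $G=\|\nabla z(x_0)\|_1$. Then
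$$|z(x_0)|\le r|D|\le r(G+\Delta_u+\Delta_v).$$
If $G>\Delta_u+\Delta_v$, then $z$ is near and $G\le g$. Thus $G\le g+\Delta_u+\Delta_v$ in any event, and
$$\Delta_w\le\Delta_v+G+|D|\le2g+4(\Delta_u+\Delta_v).\qquad\square$$

Let $\mathcal Z'$ consist of $\mathcal Z$ and all functions $f_\sigma-f^*$. Choose $K\ge1$ such that $\|\nabla z(x)-\nabla z(x')\|_1\le K\|x-x'\|$ for $z\in\mathcal Z'$ and $x,x'\in(8n+1)Q$.

**Lemma 3.4** Let $z\in\mathcal Z'$ be near to $[x]$, and suppose that $G=\|\nabla z(x_0)\|_1>16n^2Kr$. Choose $i$ with $|\partial_iz(x_0)|\ge G/n$. Then every line through $[x]$ parallel to the $i$-th axis contains a zero $\xi$ of $z$ with
$$\|\xi-x_0\|\le8nr,\qquad|\partial_iz(\xi)|\ge G/(2n).$$

*Proof:* Within distance $8nr$ of $x_0$, the gradient changes by at most $G/(2n)$ in the 1-norm. So $|\partial_iz|\ge G/(2n)$ there. At the point of the line whose $i$-th coordinate is that of $x_0$, we have $|z|\le4rG$. Hence a zero lies within distance $8nr$ along the line. □

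For $y\in[-1,1]^{n-1}$, let $h_i(y)$ be the minimum of $f-f^*$ over $x_i\in[-1,1]$ when the other coordinates are fixed at $y$.

**Theorem 3.5** For every expression, Algorithm 2.6 with Definition 3.1 processes at most
$$C\sum_{i=1}^n\int_{[-1,1]^{n-1}}\frac{dy}{(\varepsilon+h_i(y))^{n-1}}\tag{4}$$
cubes. This number is always $O(\varepsilon^{-(n-1)})$. If $f(x)-f^*\ge\gamma\|x-x^*\|^p$ on $Q$ with $\gamma>0$ and $p>1$, it is $O(\varepsilon^{-(n-1)(1-1/p)})$.

*Proof:* There are only finitely many dyadic cubes with $r>r_0$, and their number is absorbed in (4). Consider a split cube with $r\le r_0$. Let $G$ be the largest value of $\|\nabla z(x_0)\|_1$ among all near $z\in\mathcal Z'$, or zero if there are none.

We first show that $|\delta F|\le C(r+G)$. For $z=f_\sigma-f^*$, relation (1) gives
$$|z(x_0)|\le r|\delta F|\le r\big(\|\nabla z(x_0)\|_1+\Delta_f\big).$$
If $\|\nabla z(x_0)\|_1\le\Delta_f$, the claim follows from Lemma 3.3. Otherwise $z$ is near, and $|\delta F|\le2G$. By (1) and (2), we now have
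$$\varepsilon+f(x)-f^*\le3r|\delta F|\le Cr(r+G)\qquad\text{for all }x\in[x].\tag{5}$$

We divide the split cubes into finitely many classes. Those with $G\le16n^2Kr$ form one class, for which we set $i=1$. The others are classified by a function $z$ attaining $G$ and an index $i$ as in Lemma 3.4. Let $\pi_i$ delete the $i$-th coordinate. The number of cubes in a class equals
$$\int_{[-1,1]^{n-1}}\ \sum_{[x]:\ y\in\pi_i[x]}(2r)^{-(n-1)}\,dy,\tag{6}$$
where the sum runs over the class. Fix $y$ outside the null set of dyadic boundaries, and put $\tau=\varepsilon+h_i(y)$. By (5), each cube in the sum satisfies $\tau\le Cr(r+G)$.

In the first class, $r\ge\sqrt\tau/C$. The line over $y$ meets $1/r$ dyadic cubes of radius $r$. So the sum in (6) is at most $C\tau^{-n/2}$. This is at most $C\tau^{-(n-1)}$, since $n\ge2$ and $\tau$ is bounded.

In a class $(z,i)$, we assign to each cube a zero $\xi$ on the line over $y$, as in Lemma 3.4. Each zero receives at most $C$ cubes of each radius. These radii satisfy $r\ge\tau/(C|\partial_iz(\xi)|)$. Summing a geometric series, we bound the sum in (6) by
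$$C\tau^{-(n-1)}\sum_\xi|\partial_iz(\xi)|^{n-1}\le C\tau^{-(n-1)}\sum_\xi|\partial_iz(\xi)|.$$
Order any finite set of these zeros along the line. By Rolle's theorem, $|\partial_iz(\xi_j)|\le K\|\xi_j-\xi_{j-1}\|$ for all but the first. Hence the last sum is at most $C$, however many zeros there are. This proves (4).

Under the growth assumption, $h_i(y)\ge\gamma\|y-\pi_ix^*\|^p$. Scaling $y-\pi_ix^*$ by $\varepsilon^{1/p}$ gives the last assertion. □

**Remark 3.6** Bachoc, Cesari and Gerchinovitz [1] showed that the integral $\int(\varepsilon+f-f^*)^{-n}dx$ governs certified minimization of a Lipschitz function from its values alone. The terms in (4) are integrals of the same kind for the functions of $n-1$ variables obtained by minimizing over one variable.

## 4 Lower bounds for the number of boxes

We hide a subset sum problem in a layer around a hyperplane. The layer becomes thinner towards the minimizer, so every box that is not small crosses it. The digit extraction below is of the kind used by Siegelmann and Sontag [20]. The counting of components follows the knapsack bounds of Dobkin and Lipton [6] and Ben-Or [2].

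For $a=(a_0,\dots,a_m)\in\mathbb R^{m+1}$, $t\in\mathbb R$ and $s\ge0$, define
$$t_1=t,\qquad b_j=\min\{\max\{3t_j-s,0\},s\},\qquad t_{j+1}=3t_j-2b_j,$$
$$\Psi_a(t,s)=\max\Big\{0,\ s-\Big|a_0s-\sum_{j=1}^ma_jb_j\Big|-\sum_{j=1}^m|a_j|\min\{b_j,s-b_j\}\Big\}.$$
This takes $O(m)$ instructions. For $\beta\in\{0,1\}^m$ put
$$A_\beta(a)=a_0-\sum_{j=1}^ma_j\beta_j,\qquad\psi_\beta(a)=\max\{0,1-|A_\beta(a)|\},\qquad\theta_\beta=\sum_{j=1}^m\frac{2\beta_j}{3^j}+\frac1{2\cdot3^m}.$$
Note that $0<\theta_\beta<1$. We call $a$ *separated* if $|A_\beta(a)|\ge1$ for all $\beta$.

**Lemma 4.1**

a) If $a$ is separated, then $\Psi_a(t,s)=0$ for all $t$ and all $s\ge0$.

b) If $s>0$ and $|t/s-\theta_\beta|<3^{-m}/2$, then $\Psi_a(t,s)=\psi_\beta(a)s$.

c) The hyperplanes $A_\beta=0$ divide $\mathbb R^{m+1}$ into at least $2^{m(m-1)/2}$ open cells. Each cell contains a separated integer vector.

*Proof:* a) Choose $\beta_j$ with $|b_j-\beta_js|=\min\{b_j,s-b_j\}$. By the triangle inequality, the terms subtracted from $s$ add up to at least $s|A_\beta(a)|\ge s$.

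b) If $\beta_1=0$, then $t/s\le1/3$. If $\beta_1=1$, then $t/s\ge2/3$. So $b_1=\beta_1s$, and $t_2/s$ satisfies the same hypothesis for $(\beta_2,\dots,\beta_m)$. By induction, $b_j=\beta_js$ for all $j$.

c) In each cell for $m-1$, choose a point at which the $2^{m-1}$ values $A_\beta$ are distinct. Varying $a_m$ then meets $2^{m-1}+1$ cells for $m$, and different starting cells give different cells. This proves the bound. The cells are open cones, so a rational point can be scaled to a separated integer point. □

We state the lower bound in a form that also covers linear perturbations. Let $f$ and $s\ge0$ be given by piecewise polynomial expressions on $Q$. Let $B\subset\mathbb R^n$ be a box, possibly $\{0\}$, and put $f_c(x)=f(x)+c^Tx$ for $c\in B$. Let $\Lambda>0$ be a common Lipschitz constant of $s$ and all $f_c$ in the maximum norm. Fix $\eta\in\mathbb R$, and put
$$H_{c,\varepsilon}=\Big\{x\in Q:\ \sum_ix_i=\eta,\quad f_c(x)-f_c^*+\varepsilon\le2s(x)\Big\}.$$

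**Definition 4.2** An expression $F$ for $f$ is *hard* for a test if the following holds for all $c\in B$ and all $\varepsilon$. Whenever the test accepts $[x]$ for $F+c^Tx$, with $\lambda=f_c^*-\varepsilon$ in the case of a value test, we have
$$\operatorname{wid}[x]<s(x)/\Lambda\qquad\text{for all }x\in[x]\cap H_{c,\varepsilon}.\tag{7}$$

If $F$ is hard for the tests in use, then every $\varepsilon$-cover for $F+c^Tx$ has at least
$$\int_{H_{c,\varepsilon}}\big(\Lambda/s(x)\big)^{n-1}\,dx_1\cdots dx_{n-1}\tag{8}$$
boxes. Indeed, by (7) each box contributes at most 1 to this integral.

Recall that $\exists\mathbb R$ is the class of decision problems reducible in polynomial time to the existential theory of the reals. Equivalently, their yes-instances have real certificates that can be checked with polynomially many arithmetic operations and comparisons [8].

**Theorem 4.3**

a) For every subquadratic value test, $f$ has a hard piecewise polynomial expression.

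b) Let $B=\{0\}$ and $s=f-f^*$. For every subquadratic value test and every subquadratic exclusion test, $f$ has a piecewise polynomial expression that is hard for both.

c) Let the constants in $f$ and $s$, the endpoints of $B$, and $\eta$ be rational. Consider a value test given by an algorithm with rational constants that runs in polynomial time at unit cost per arithmetic operation and comparison. Unless $\mathrm{coNP}\subseteq\exists\mathbb R$, the function $f$ has a hard piecewise polynomial expression.

*Proof:* Increasing $\Lambda$ only strengthens the claim, so let $\Lambda$ be rational. Choose a rational $\kappa>0$ with $\kappa s\le1/4$ on $Q$. Define
$$t(x)=4\Lambda\Big|\sum_ix_i-\eta\Big|,\qquad F_a=f-6(1-\kappa s)\,\Psi_a(t,s).$$
The expression $F_a$ has length $O(m)$. If $a$ is separated, it is an expression for $f$ by Lemma 4.1 a).

For a given test, let $\mathcal W$ be the set of all tuples $(a,c,\varepsilon,[x],x,d)$ with these properties:

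- $c\in B$ and $x\in H_{c,\varepsilon}$;
- $d$ is a coordinate unit vector or its negative;
- $[x]$ contains the segment from $x$ to $x+s(x)d/(3\Lambda)$;
- the test accepts $[x]$ for $F_a+c^Tx$, with $\lambda=f_c^*-\varepsilon$ if it is a value test.

A box violating (7) at $x$ contains such a segment, parallel to its longest edge. Hence it suffices to find a separated $a$ that occurs in no tuple of $\mathcal W$.

Fix a tuple and put $s_0=s(x)>0$. Along the segment, $s$ stays in $[2s_0/3,4s_0/3]$, while $t$ increases from $0$ to $4s_0/3$ with slope $4\Lambda$. So for each $\beta$, the function $t-\theta_\beta s$ increases strictly and changes sign. Its unique zero $x_\beta$ on the segment depends continuously on the tuple. By Lemma 4.1 b),
$$F_a=f-6\psi_\beta(a)(1-\kappa s)s\qquad\text{in a neighbourhood of }x_\beta\text{ in }Q.\tag{9}$$

*Value tests.* Suppose that $A_\beta(a)=0$. Then $\psi_\beta(a)=1$, and
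$$F_a(x_\beta)+c^Tx_\beta\le f_c(x)+\frac{s_0}3-6\cdot\frac34\cdot\frac{2s_0}3\le f_c^*-\varepsilon-\frac{2s_0}3 .$$
The test cannot accept such a box. Thus $A_\beta(a)\ne0$ throughout $\mathcal W$, for every $\beta$.

*Exclusion tests.* Here $c=0$ and $s=f-f^*$. By (9), near $x_\beta$ the function $F_a$ is the convex quadratic
$$f^*+(1-6\psi_\beta)s+6\psi_\beta\kappa s^2$$
in $s$. Its derivative with respect to $s$ at $s(x_\beta)$ is
$$1-6\psi_\beta(a)\big(1-2\kappa s(x_\beta)\big).$$
This is a continuous function on $\mathcal W$. It never vanishes, since otherwise $x_\beta$ would be a local minimizer in an accepted box. It equals 1 if $a$ is separated, and it is at most $-2$ if $A_\beta(a)=0$. So $A_\beta(a)\ne0$ on every connected component of $\mathcal W$ in which a separated $a$ occurs.

For either kind of test, a component in which a separated $a$ occurs therefore lies over a single cell of Lemma 4.1 c).

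*Counting components.* The conditions defining $\mathcal W$, other than acceptance, are semialgebraic and independent of $m$. This includes the relation $\lambda=f_c^*-\varepsilon$. Hence $\mathcal W$ is a union of $O(2^T)$ projections of quadratic systems with $T+O(1)$ conditions and variables. We replace each inequality $P\ge0$ by $P=y^2$, and each inequality $P>0$ by $P=y^2$ and $yy'=1$, using new variables.

By Milnor's theorem [14], a subset of $\mathbb R^N$ defined by equations of degree at most 2 has at most $2\cdot3^{N-1}$ connected components. So $\mathcal W$ has $2^{O(T)}=2^{o(m^2)}$ components. For large $m$, the components for both tests together are fewer than the cells. Some cell therefore contains no separated vector that occurs in a tuple. Any separated vector in this cell proves a) and b).

*Proof of c).* An integer vector $a$ is separated exactly if the subset sum equation $A_\beta(a)=0$ has no solution $\beta$. If there is no hard expression, every separated integer vector occurs in a tuple of $\mathcal W$. By the argument for value tests, no other integer vector does. Membership in $\mathcal W$ is checked by running the test and evaluating a fixed semialgebraic condition with rational coefficients. So the complement of subset sum, which is coNP-complete, belongs to $\exists\mathbb R$. □

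**Corollary 4.4** Let $f$ have a piecewise polynomial expression and a minimizer $x^*$ in the interior of $Q$. Suppose that
$$\gamma\|x-x^*\|^p\le f(x)-f^*\le\Gamma\|x-x^*\|^p\qquad\text{on }Q,$$
where $p>1$ and $\gamma>0$. For every subquadratic value test and subquadratic exclusion test, $f$ has an expression for which all $\varepsilon$-covers have
$$\Omega\big(\varepsilon^{-(n-1)(1-1/p)}\big)$$
boxes as $\varepsilon\to0$.

In particular, this applies to $f=\sum|x_i|^p$ with an integer $p\ge2$. For these functions, it also holds for the polynomial-time value tests of Theorem 4.3 c), unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

*Proof:* Take $B=\{0\}$, $s=f-f^*$ and $\eta=\sum x_i^*$. Put $\rho=(\varepsilon/\gamma)^{1/p}$. For small $\varepsilon$, the points of the hyperplane with $\rho\le\|x-x^*\|\le2\rho$ belong to $H_{0,\varepsilon}$. They have measure at least $\rho^{n-1}/C$, and $s\le C\varepsilon$ on them. Now apply (8). □

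So the order in Theorem 3.5 is optimal for every integer $p\ge2$. Letting $p\to\infty$ shows that the exponent $n-1$ cannot be lowered when no growth is assumed.

**Remark 4.5** Take $f=s=\sum x_i^2$ and $\eta=0$. For $x\neq0$ near the origin on the hyperplane, apply (7) with $\varepsilon=s(x)$ to a box of width $s(x)/\Lambda$ containing $x$. The computed lower bound must lie below $f^*-\Lambda\operatorname{wid}[x]$. Hence no subquadratic enclosure method converges faster than linearly for all nonsmooth expressions, already for $n=2$.

## 5 Quadratic convergence and linear perturbations

We now cut the cube along linearized switching functions. For abs and max, this idea is related to piecewise linearization [9] and to the splitting of activations in neural network verification [5]. Lemma 2.2 lets us treat general selections as well.

Let $P$ be a convex polytope in a cube of radius $r$. An *affine model* of $u$ on $P$ consists of an affine function $\ell_u$ and a number $\rho_u$ with $|u-\ell_u|\le\rho_u$ on $P$. Constants and variables have exact models.

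For smooth operations, we use the first-order Taylor model rules [15]. That is, we linearize the operation at the values of the models in a point of $P$ and bound the error by Taylor's theorem. If the given models have bounded gradients and errors $O(r)$, then for small $r$ the result has bounded gradient and
$$\rho_w\le C(\rho_u+\rho_v+r^2).\tag{10}$$

**Lemma 5.1** Let $w$ be a selection of $u$ and $v$. Put $\ell=\ell_u-\ell_v$ and
$$\mu=\max\big\{0,\ \min\{\max_P\ell,\ \max_P(-\ell)\}\big\}.$$
Let $y$ be a vertex of $P$ maximizing $|\ell|$, and let $\ell_w$ be the affine function of the branch taken at $y$. Then
$$\rho_w=2(\rho_u+\rho_v)+\mu\tag{11}$$
gives an affine model of $w$ on $P$.

*Proof:* We may assume $\ell(y)\ge0$, so that $\ell\ge-\mu$ on $P$. Put $\rho=\rho_u+\rho_v$. The set $P\cap\{\ell>\rho\}$ is convex, contains $y$ if it is nonempty, and contains no zero of $u-v$. By Lemma 2.2, $w$ equals the chosen branch there. On the rest of $P$ we have $|\ell|\le\rho+\mu$, so both branches differ from $\ell_w$ by at most $2\rho+\mu$. □

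Suppose that the cube is covered by such polytopes. We let $\lambda([x])$ be the least of the numbers $\min_P\ell_f-\rho_f$, and $\hat x$ a point where it is attained. Then $e([x])\le2\max_P\rho_f$. The number $\mu$ is at most the oscillation of $\ell$ on $P$. So by induction all errors are $O(r)$, and $e([x])\le Cr$ for small $r$.

**Theorem 5.2** At every selection, cut the current polytope along $\ell_u=\ell_v$ and continue on both parts. For every expression, this produces at most $2^L$ polytopes and gives $e([x])\le Cr^2$ for small $r$. If $f(x)-f^*\ge\gamma\|x-x^*\|^2$ with $\gamma>0$, then Algorithm 2.6 processes $O(\log(1/\varepsilon))$ cubes.

*Proof:* After each cut, $\mu=0$. So (10) and (11) give the error bound. By (1), a small split cube satisfies $r\ge\sqrt\varepsilon/C$ and lies within distance $Cr$ of $x^*$. There are $O(1)$ such cubes of each radius. □

Thus exponential cost per box removes the cluster effect under quadratic growth. For typical perturbations, a single cut already gives an improvement.

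**Definition 5.3** The *one-cut enclosure* computes the values and gradients at $x_0$ of the switching functions of the pattern used at $x_0$. If $g>0$, it chooses a near switching function $z_*$ attaining $g$ and cuts the cube along
$$z_*(x_0)+\nabla z_*(x_0)^T(x-x_0)=0.$$
It then computes affine models on the at most two parts, without further cuts.

The parts have a bounded number of vertices, and the expression is evaluated once at each of them. So this takes $O(L)$ operations.

The next lemma is a variant of known generic growth results, see [4]. We use standard facts on semialgebraic sets from [3].

**Lemma 5.4** Let $f$ be continuous and semialgebraic on $Q$, and let $E$ be a semialgebraic set of dimension at most $n-2$. For almost every $c\in\mathbb R^n$, the function $f_c$ has a unique minimizer $x^*$, and
$$f_c(x)-f_c^*\ge\gamma\big(\|P_N(x-x^*)\|+\|x-x^*\|^2\big),\qquad x\in Q,\tag{12}$$
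for some $\gamma>0$ and the orthogonal projection $P_N$ onto some subspace $N$. Moreover, $\dim N\ge2$ or $x^*\notin E$.

*Proof:* The function $\Phi(c)=f_c^*$ is concave and semialgebraic. Outside a closed null set, it is smooth and its Hessian has locally constant rank $n-k$. Let $c$ be such a point. Every minimizer of $f_c$ is a supergradient of $\Phi$, so it equals $x^*=\nabla\Phi(c)$. For all $d$ and all $x\in Q$,
$$f_c(x)-f_c^*\ge\Phi(c+d)-\Phi(c)-d^Tx.\tag{13}$$
For small $d$, the right side is at least $-d^T(x-x^*)-C\|d\|^2$. Taking $d$ as a small negative multiple of $x-x^*$ gives quadratic growth.

The set of all $c'$ for which $x^*$ minimizes $f_{c'}$ is convex. Near $c$, it is a fibre of $\nabla\Phi$, and hence a $k$-dimensional submanifold. So it agrees near $c$ with an affine space $c+N$ of dimension $k$. For small $d\in N$, the right side of (13) equals $-d^T(x-x^*)$. This gives linear growth in $P_N(x-x^*)$. Averaging the two estimates proves (12).

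Finally, where $k\le1$, the map $\nabla\Phi$ sends every open set onto a set of dimension at least $n-1$. There, the preimage of $E$ is semialgebraic with empty interior, and so it is a null set. □

Put $R_n(\varepsilon)=\varepsilon^{-(n-2)/2}$ for $n\ge3$, and $R_2(\varepsilon)=\log(1/\varepsilon)$.

**Theorem 5.5**

a) Let $F$ be a piecewise polynomial expression. For almost every $c\in\mathbb R^n$, Algorithm 2.6 with the one-cut enclosure processes $O(R_n(\varepsilon))$ cubes for $F+c^Tx$. The constant may depend on $c$.

b) For every subquadratic value test, there are a piecewise polynomial expression $F$ and a neighbourhood $B$ of $0$ with the following property. For all $c\in B$, the $\varepsilon$-covers for $F+c^Tx$ by this test have $\Omega(R_n(\varepsilon))$ boxes. The same holds for the polynomial-time value tests of Theorem 4.3 c), unless $\mathrm{coNP}\subseteq\exists\mathbb R$.

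*Proof:* a) The switching functions are polynomials. Let $Z$ be the union of the hyperplanes $x_i=\pm1$ and the zero sets of the nonzero switching functions. Choose a finite stratification of $\mathbb R^n$ into smooth semialgebraic manifolds that satisfies the frontier condition. Let it be compatible with these hyperplanes and with all sets $\{z=0\}$ and $\{\nabla z=0\}$, $z\in\mathcal Z$. Let $E$ be the union of the strata of dimension at most $n-2$, and take $c$ as in Lemma 5.4.

By (1), (12) and $e([x])\le Cr$, every small split cube satisfies $r\ge\varepsilon/C$ and lies in the set
$$\|P_N(x-x^*)\|\le Cr,\qquad\|x-x^*\|\le C\sqrt r .$$
If $\dim N\ge2$, comparison of volumes gives $O(r^{-(n-2)/2})$ such cubes of radius $r$. Summation over the dyadic radii proves the claim.

Otherwise $x^*\notin E$. We show that $e([x])\le Cr^2$ for all cubes in a small neighbourhood of $x^*$. All but a bounded number of split cubes lie there. So the count $O(\log(1/\varepsilon))$ then follows as in Theorem 5.2.

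By (10) and (11), it suffices to prove the following for each selection and each part $P$:
$$u-v\ge-Cr^2\ \text{ on }P\qquad\text{or}\qquad u-v\le Cr^2\ \text{ on }P.\tag{14}$$
Indeed, (14) implies $\mu\le\rho_u+\rho_v+Cr^2$.

*Case 1: $g\le16n^2Kr$.* By Lemma 3.3, $u-v$ differs on the cube by $O(r^2)$ from the linearization at $x_0$ of $z=u_\sigma-v_\sigma$. If $z$ is not near, this linearization has constant sign. If $z$ is near, its modulus is at most $3rg=O(r^2)$. This gives (14).

*Case 2: $g>16n^2Kr$.* By Lemma 3.4, $z_*$ has a zero with nonzero gradient close to $x^*$. Since the neighbourhood is small and $Z$ is closed, we have $x^*\in Z\setminus E$. So $Z$ agrees near $x^*$ with a single smooth hypersurface $M$, which has two sides. By compatibility of the stratification, $z_*=0$ and $\nabla z_*\ne0$ on $M$. Hence $z_*$ has opposite signs on the two sides, and $\operatorname{dist}(x,M)\le C|z_*(x)|$ near $x^*$.

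At every point of $Q$, the continuous function $u-v$ equals some switching function. Off $Z$, the nonzero switching functions are locally bounded away from zero. So the zero set of $u-v$ is both open and closed in each side contained in $Q$. Consequently, $u-v$ does not change sign on the closure of such a side.

If $x^*\in\partial Q$, then $M$ lies in a facet hyperplane. The whole cube then lies in one closed side, and (14) follows. Now let $x^*$ be interior. The function $z_*$ differs from its linearization by $O(r^2)$ on the cube. So each part $P$ lies within distance $O(r^2)$ of one closed side. As $u-v$ is Lipschitz continuous, (14) follows again.

b) We apply Theorem 4.3 with $\eta=0$,
$$f(x)=\|x\|_2^2+|x_1|+\Big|\sum_ix_i\Big|,\qquad s(x)=2|x_1|.$$
Write $x=y+\nu$, where $y$ lies in $Y=\{x_1=0,\ \sum x_i=0\}$ and $\nu\perp Y$. Choose a small rational box $B$ around $0$ such that $|c^T\nu|\le\frac12(|x_1|+|\sum x_i|)$ for $c\in B$. Then the minimizer of $f_c$ is $y^*=-P_Yc/2$.

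On the hyperplane $\sum x_i=0$ we have $\|\nu\|_2^2\le2x_1^2$. So for $0\le x_1\le1/4$,
$$f_c(x)-f_c^*\le\|y-y^*\|_2^2+2x_1 .$$
For small $B$ and $\varepsilon$, the set $H_{c,\varepsilon}$ therefore contains all points of the hyperplane with $\|y-y^*\|_2^2\le\varepsilon$ and $\varepsilon\le x_1\le1/4$. Hence (8) is at least
$$\frac1C\,\varepsilon^{(n-2)/2}\int_\varepsilon^{1/4}x_1^{-(n-1)}\,dx_1=\Omega(R_n(\varepsilon)).\qquad\square$$

## 6 Conclusion

The table summarizes the results for minimizers with quadratic growth.

| Expressions | Cost per box | Number of boxes | Worst-case optimality |
|---|---|---|---|
| all | $O(L)$ | $O(\varepsilon^{-(n-1)/2})$ | among subquadratic value and exclusion tests |
| piecewise polynomial, almost every linear perturbation | $O(L)$ | $O(\varepsilon^{-(n-2)/2}+\log(1/\varepsilon))$ | among subquadratic value tests |
| all | exponential in $L$ | $O(\log(1/\varepsilon))$ | not claimed |

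Slope tuples of second or higher order can improve constants and individual examples. In the worst case, they cannot improve the exponent reached by first-order slopes with rule (3).

Our constants depend on the expression and may be large, and we have not carried out numerical experiments. Two questions remain open. One is the optimal order under linear perturbations when exclusion tests are allowed. The other concerns combined tests, which certify only that a box contains no local minimizer with value below $\lambda$.
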